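# Zero-Error Maximization of Monotone Weakly $k$-Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak $k$-submodularity relaxes $k$-submodularity by a parameter $\gamma\in(0,1]$. For monotone functions of this class, the residual random greedy algorithm attains a constant approximation ratio in expectation. We ask what ratio can be guaranteed on every run, when randomness may affect the running time but not the guarantee. A constant is possible if $\gamma=1$ and, as we show, if $k=1$. In all other cases we prove that the best ratio with polynomially many queries is $B^{-(1-\gamma)/2}$, up to an arbitrarily small change of the exponent, where $B$ is the maximum size of a feasible solution. Our algorithm handles both the matroid constraint and the individual size constraint. The matching hardness holds for two labels and no constraint, where a constant ratio needs $2^{\Omega(B)}$ queries. We also give a deterministic algorithm for the matroid constraint with ratio $\Omega(B^{-(1-\gamma)/(2-\gamma)-\varepsilon})$. Even for $k=1$, this improves on the tight ratio $\Theta(B^{-1/2})$ of the greedy algorithm.

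**Keywords:** $k$-submodular functions, Submodularity ratio, Zero-error algorithms, Query complexity

## 1. Introduction

Diminishing returns, or *submodularity*, is the reason why simple algorithms work for many selection problems. Two extensions of this property are widely used. The *submodularity ratio* (Das and Kempe, 2011) covers objectives whose returns diminish only roughly. *$k$-Submodularity* (Huber and Kolmogorov, 2012) covers problems in which each selected element receives one of $k$ labels.

Matsuoka and Ohsaka (2021) combined the two. Let $V$ be a set of $n$ elements. We regard $\boldsymbol x\in(k+1)^V$ as a set of pairs $(e,i)\in V\times[k]$ with at most one pair for each $e$, and call it an *assignment*. Its *support* is the set of elements that it labels. We write $f(\boldsymbol y\mid\boldsymbol x):=f(\boldsymbol x\cup\boldsymbol y)-f(\boldsymbol x)$. A nonnegative monotone function $f$ on $(k+1)^V$ is *$\gamma$-weakly $k$-submodular* if

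$$\sum_{u\in\boldsymbol y}f(u\mid\boldsymbol x)\ge\gamma f(\boldsymbol y\mid\boldsymbol x)\tag{1}$$

whenever $\boldsymbol x$ and $\boldsymbol y$ have disjoint supports. The case $\gamma=1$ is monotone $k$-submodularity.

Matsuoka and Ohsaka (2021) gave the expected ratio $(1+1/\gamma)^{-2}$ for this class, using the residual random greedy algorithm. Their guarantees for bounded curvature and for approximate $k$-submodularity hold on every run, but this one does not. Repetition makes a bad output unlikely. To exclude it, an algorithm must recognize success, and this requires function values that prove an upper bound on the optimum.

In this paper, we determine how good such a proof can be. Each extension alone allows a constant factor, whereas their combination forces a factor polynomial in the solution size.

### 1.1. Problem Settings

The function $f$ is given by a value oracle, which may be queried at any assignment. The parameter $\gamma$ is fixed and known, and operations on real numbers have unit cost.

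**Matroid Constraint** An assignment is feasible if its support is independent in a matroid on $V$, given by an independence oracle. The free matroid gives the unconstrained problem.

**Individual Size Constraint** An assignment is feasible if it uses each label $i$ at most $B_i$ times.

In both cases, $B\ge1$ is the maximum size of a feasible assignment and $\mathrm{OPT}$ is the maximum value of one.

**Zero-Error Algorithms** A randomized algorithm is *zero-error with ratio $\alpha$* if, for every $\gamma$-weakly $k$-submodular input, it returns a feasible assignment of value at least $\alpha\,\mathrm{OPT}$ with probability one. Its time and its number of queries are measured in expectation. Deterministic algorithms are a special case.

**Problem 1** *Find the best ratio of a zero-error algorithm with polynomially many queries, under each of the two constraints.*

### 1.2. Contribution

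Fix $\gamma\in(0,1)$ and $\varepsilon>0$. Hidden constants depend only on these two numbers.

- (Section 4) We bound $\mathrm{OPT}$ in terms of polynomially many function values around an arbitrary feasible assignment.
- (Section 5) We give a zero-error polynomial-time algorithm with ratio $\Omega(B^{-(1-\gamma)/2-\varepsilon})$ for both constraints. For $k=1$, a simpler version has a constant ratio. For the matroid constraint, we also give a deterministic algorithm with ratio $\Omega(B^{-(1-\gamma)/(2-\gamma)-\varepsilon})$.
- (Section 6) For every $k\ge2$, we show that a zero-error algorithm with $N$ queries has ratio $O\big((\log N/B)^{(1-\gamma)/2-\varepsilon}\big)$ under either constraint.

Thus the exponent in Problem 1 is exactly $(1-\gamma)/2$ for every $k\ge2$, and it is $0$ for $k=1$.

### 1.3. On Applications

In sensor placement, a computed solution is often reported together with an upper bound on the optimum obtained from marginal gains (Leskovec et al., 2007). Such a bound tells the user when further search is pointless.

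With several kinds of sensors and a weakly $k$-submodular objective, Section 4 provides a bound of this type. Section 6 shows that no bound computed from polynomially many values has a better worst-case exponent. This remains true when all observed values agree with a concave function of the number of sensors.

## 2. Related Works

Table 1 compares the three kinds of guarantees.

Table 1: Polynomial-time approximation ratios under the matroid constraint for fixed $\gamma<1$, up to constant factors.

| | in expectation | zero-error | deterministic |
|---|---|---|---|
| $k=1$ | constant (Chen et al., 2018) | constant (Theorem 3) | $B^{-\frac{1-\gamma}{2-\gamma}-\varepsilon}$ (Theorem 4); previously $B^{-1/2}$ |
| $k\ge2$ | constant (Matsuoka and Ohsaka, 2021) | $B^{-\frac{1-\gamma}{2}-\varepsilon}$, optimal exponent (Theorems 2 and 5) | $B^{-\frac{1-\gamma}{2-\gamma}-\varepsilon}$ (Theorem 4) |

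For $\gamma=1$, the greedy algorithm has ratio $1/2$ under the matroid constraint (Sakaue, 2017) and $1/3$ under the individual size constraint (Ohsaka and Yoshida, 2015). Without constraints, the ratio $k/(2k-1)$ of Iwata et al. (2016) is optimal (Chen, 2026) and can be attained deterministically (Oshima, 2016). The last result uses the technique of Buchbinder and Feldman (2018), who studied whether submodular maximization needs randomization.

For $k=1$ and a cardinality constraint, the greedy ratio $1-\mathrm e^{-\gamma}$ is optimal (Das and Kempe, 2011; Harshaw et al., 2019). For matroids, Chen et al. (2018) analyzed the residual random greedy algorithm of Buchbinder et al. (2014). Further randomized algorithms are due to Thiery and Ward (2022) and Fu et al. (2026). Gatmiry and Gomez-Rodriguez (2018) proved the ratio $\Omega(B^{-1/2})$ for the greedy algorithm. Feldman and Ward (2026) showed that its ratio is not constant, and Zhang et al. (2026) showed that it is $\Theta(B^{-1/2})$. These two negative results are the closest to ours, but they concern one particular algorithm.

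We borrow several ideas. Hybrids of a current and an optimal assignment are standard for $k$-submodular functions (Ward and Živný, 2016; Iwata et al., 2016). Local search on a potential defined by random subsets goes back to Filmus and Ward (2014). Thiery and Ward (2022) and Fu et al. (2026) used such potentials for weakly submodular functions, and our inequality (3) is a variant of Lemma 9 of the latter. Hiding a random solution behind a symmetric function is the method of Feige et al. (2011). Zhang et al. (2026) used smoothed minima to build weakly submodular functions. The random intersections in Lemma 4 are a form of dependent random choice (Fox and Sudakov, 2011).

## 3. Preliminaries

Let $\Omega:=V\times[k]$. We use $+$ and $-$ for adding and deleting pairs or sets of pairs. For a set $X$, let $X[t]$ be a random subset containing each member independently with probability $t$.

**Local Quantities** Let $\boldsymbol x$ be an assignment. For $u=(e,i)$, let $\boldsymbol x^{-u}$ be $\boldsymbol x$ with the label of $e$, if any, deleted. Define

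$$w_{\boldsymbol x}(u):=f(u\mid\boldsymbol x^{-u}),\qquad \ell_{\boldsymbol x}(P):=\sum_{v\in P}\big(f(\boldsymbol x)-f(\boldsymbol x-v)\big).$$

**Definition 1** *The steepness of $f$ at $\boldsymbol x$ is*

$$\sigma(\boldsymbol x):=\sup_{0<t\le1}\frac{f(\boldsymbol x)-\mathbb E f(\boldsymbol x-\boldsymbol x[t])}{t}.$$

**Random Subsets** The next lemma is essentially Lemma 3.3 of Chen et al. (2018).

**Lemma 1** *Let $\boldsymbol b$ and $X$ be assignments with disjoint supports. Put $g(T):=f(\boldsymbol b\cup T)$, $\Delta:=g(X)-g(\emptyset)$, $s:=|X|$, and $\mu(t):=g(X)-\mathbb E g(X-X[t])$. Then*

(a) $\sum_{u\in X}(g(X)-g(X-u))\le2s^{1-\gamma}\Delta$;

(b) $\gamma\mu(t)\le t\mu'(t)$ *and* $\mu(t)\le\min\{t^\gamma,\,2ts^{1-\gamma}\}\Delta$;

(c) $\mathbb E g(X[t])-g(\emptyset)\ge\gamma t\Delta$.

**Proof** We may assume $s\ge1$. Let $\mu_d$ be the expected loss from deleting a uniformly random $d$-subset of $X$. By (1), $\mu_d-\mu_{d-1}\ge\gamma\mu_d/d$. Since $1-\gamma/d\le(d/(d+1))^\gamma$ and $\mu_s=\Delta$, we get

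$$\mu_d\le\Big(\frac{d+1}{s+1}\Big)^\gamma\Delta\le2ds^{-\gamma}\Delta\qquad(d\ge1).$$

The case $d=1$ gives (a). Averaging over $d=|X[t]|$, with $\mu_0=0$, gives $\mu(t)\le2ts^{1-\gamma}\Delta$.

Put $Y:=X-X[t]$. Then $\mu'(t)=\sum_{u\in X}\mathbb E[g(Y+u)-g(Y-u)]$, and hence

$$t\mu'(t)=\mathbb E\sum_{u\in X-Y}g(u\mid Y),\qquad(1-t)\mu'(t)=\mathbb E\sum_{u\in Y}\big(g(Y)-g(Y-u)\big).\tag{2}$$

The first identity and (1) give $t\mu'(t)\ge\gamma\mu(t)$. So $\mu(t)/t^\gamma$ is nondecreasing, which completes (b). Finally, the left side of (c) equals $\Delta-\mu(1-t)\ge(1-(1-t)^\gamma)\Delta\ge\gamma t\Delta$. ■

**Exchanges** An *exchange* for a feasible $\boldsymbol z$ is a pair $(u,P)$ such that $P\subseteq\boldsymbol z$, $|P|\le2$, $u\notin\boldsymbol z-P$, and $\boldsymbol z-P+u$ is feasible. For every $\boldsymbol x\subseteq\boldsymbol z$ we then have $\boldsymbol x-P\subseteq\boldsymbol x^{-u}$. Monotonicity and (1) give

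$$w_{\boldsymbol x}(u)\le f(\boldsymbol x^{-u}+u)-f(\boldsymbol x-P)\le\frac1\gamma\Big(f(u\mid\boldsymbol x-P)+\sum_{v\in P\cap\boldsymbol x}f(v\mid\boldsymbol x-P)\Big).\tag{3}$$

**Lemma 2** *For feasible $\boldsymbol z$ and $\boldsymbol o$, there are exchanges $(u,\pi(u))$ for $\boldsymbol z$, one for each $u\in\boldsymbol o$, such that each pair of $\boldsymbol z$ lies in at most two sets $\pi(u)$. Under the matroid constraint, these sets can be taken disjoint and of size at most one.*

**Proof** Brualdi (1969) showed that for bases $O,Z$ of a matroid there is a bijection $g\colon O\to Z$, fixing $O\cap Z$, such that every $Z-g(u)+u$ is a base.

Under the matroid constraint, the feasible assignments form a matroid on $\Omega$, obtained by making $k$ parallel copies of each element. Extend $\boldsymbol o$ and $\boldsymbol z$ to bases and put $\pi(u):=\{g(u)\}\cap\boldsymbol z$. Under the individual size constraint, the feasible assignments are the common independent sets of two partition matroids on $\Omega$. Apply the same construction to both and take the union. ■

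## 4. Upper Bounds on the Optimum

For $k=1$, the optimum is bounded by applying (1) to $\boldsymbol x\cup\boldsymbol o$, where $\boldsymbol o$ is optimal. For $k\ge2$, this union need not be an assignment. We first show that the resulting loss is governed by steepness, and then bound steepness by few function values. Throughout, $J$ is a fixed positive integer, on which constants may depend.

### 4.1. Bounding the Optimum by Steepness

**Theorem 1** *For every feasible $\boldsymbol x$ and every optimal $\boldsymbol o$,*

$$\mathrm{OPT}=O\Big(f(\boldsymbol x)+\sum_{u\in\boldsymbol o}w_{\boldsymbol x}(u)+B^{3/J}\sigma(\boldsymbol x)\Big).$$

**Proof** For $R\subseteq\boldsymbol o$, let $\boldsymbol b_R$ be $\boldsymbol x$ with the labels on the support of $R$ deleted. Put $\boldsymbol x_R:=\boldsymbol b_R\cup R$ and $\Psi(t):=\mathbb E f(\boldsymbol x_{\boldsymbol o[t]})-f(\boldsymbol x)$. Then $\Psi(1)\ge\mathrm{OPT}-f(\boldsymbol x)$.

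Let $\theta\in(0,1)$, $R:=\boldsymbol o[t]$, and $R':=R[\theta]$, so that $R'$ is distributed as $\boldsymbol o[\theta t]$. We have $\boldsymbol b_R\cup R'\subseteq\boldsymbol x_{R'}$. Lemma 1(c), applied for each fixed $R$, yields

$$\mathbb E f(\boldsymbol x_{R'})-\mathbb E f(\boldsymbol b_R)\ge\gamma\theta\big(\mathbb E f(\boldsymbol x_R)-\mathbb E f(\boldsymbol b_R)\big)\ge\gamma\theta\,\Psi(t).$$

The pairs of $\boldsymbol x$ are missing from $\boldsymbol b_R$ independently, each with probability at most $t$. Hence $f(\boldsymbol x)-\mathbb E f(\boldsymbol b_R)\le t\sigma(\boldsymbol x)$, and

$$\frac{\Psi(t)}t\le\frac1\gamma\Big(\frac{\Psi(\theta t)}{\theta t}+\frac{\sigma(\boldsymbol x)}\theta\Big).\tag{4}$$

Next we bound $\Psi$ for small $t$. The assignment $\boldsymbol x_R$ has at most $2B$ pairs, each feasible by itself. So (1) gives $f(\boldsymbol x_R)\le3B\,\mathrm{OPT}/\gamma$. Moreover, $f(\boldsymbol x_{\{u\}})-f(\boldsymbol x)\le w_{\boldsymbol x}(u)$ and $\Pr[|R|\ge2]\le t^2B^2/2$. Therefore

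$$\frac{\Psi(t)}t\le\sum_{u\in\boldsymbol o}w_{\boldsymbol x}(u)+\frac{2tB^3}\gamma\mathrm{OPT}.\tag{5}$$

Choose $\theta$ with $\theta^J=\gamma^{J+1}/(4B^3)$. Apply (4) at $t=1,\theta,\dots,\theta^{J-1}$ and (5) at $t=\theta^J$. This gives

$$\mathrm{OPT}-f(\boldsymbol x)\le\gamma^{-J}\Big(\sum_{u\in\boldsymbol o}w_{\boldsymbol x}(u)+\frac{J\sigma(\boldsymbol x)}\theta\Big)+\frac{\mathrm{OPT}}2 .$$

Since $1/\theta=O(B^{3/J})$, the theorem follows. ■

### 4.2. Bounding Steepness by Blocks

Steepness involves exponentially many values, and sampling them cannot give a bound that is certainly correct. The next lemma gives such a bound from the deletions of at most $J$ blocks of a partition.

**Lemma 3** *Let $\boldsymbol x$ be partitioned into possibly empty blocks $A_1,\dots,A_m$ of size at most $a$, where $a\ge1$. Let $Y_j$ be the union of $j$ blocks drawn independently and uniformly. Put $\Lambda:=f(\boldsymbol x)-\mathbb E f(\boldsymbol x-Y_J)$ and $L:=ma^{1-\gamma}$. Then*

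$$\sigma(\boldsymbol x)\le\frac8\gamma\Big(L\Lambda+L^{1-\gamma+1/J}f(\boldsymbol x)\Big).\tag{6}$$

**Proof** Put $\varphi_j(t):=f(\boldsymbol x)-\mathbb E f(\boldsymbol x-Y_j-\boldsymbol x[t])$. Let $t\le1/2$ and $\boldsymbol y:=\boldsymbol x-Y_j-\boldsymbol x[t]$. For fixed $Y_j$, apply the first inequality of Lemma 1(b) and the second identity of (2) with $X=\boldsymbol x-Y_j$. Averaging over $Y_j$ gives

$$\varphi_j(t)-\varphi_j(0)\le\frac{2t}\gamma\,\mathbb E\,\ell_{\boldsymbol y}(\boldsymbol y).$$

Lemma 1(a), with $X=\boldsymbol y\cap A_i$ and $\boldsymbol b=\boldsymbol y-A_i$, gives

$$\ell_{\boldsymbol y}(\boldsymbol y\cap A_i)\le2a^{1-\gamma}\big(f(\boldsymbol x)-f(\boldsymbol y-A_i)\big).$$

Summing over $i$, we obtain $\varphi_j(t)\le\varphi_j(0)+\kappa\varphi_{j+1}(t)$, where $\kappa:=4tL/\gamma$. We have $\varphi_0(0)=0$, $\varphi_j(0)\le\Lambda$ for $j\le J$, and $\varphi_{J+1}(t)\le f(\boldsymbol x)$. Hence

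$$\varphi_0(t)\le(\kappa+\dots+\kappa^J)\Lambda+\kappa^{J+1}f(\boldsymbol x).$$

Let $t^*:=\gamma/(8L^{1+1/J})$. For $t\le t^*$ we have $\kappa\le1/2$ and $\kappa^J\le1/L$, so $\varphi_0(t)/t\le(8L\Lambda+4f(\boldsymbol x))/\gamma$. For $t>t^*$, Lemma 1(b) gives $\varphi_0(t)/t\le(t^*)^{\gamma-1}f(\boldsymbol x)$. Both bounds are at most the right side of (6). ■

## 5. Algorithms

In this section, we search for assignments at which the bound of Theorem 1 is small.

### 5.1. Zero-Error Algorithm

Set

$$J:=\lceil4/\varepsilon\rceil,\qquad p:=\tfrac12B^{-(1-\gamma)/2},\qquad m:=\lceil B^{\gamma/2}\rceil,\qquad a:=3\sqrt B.$$

Then $L=ma^{1-\gamma}\le6\sqrt B$. To draw a *sample* of a feasible $\boldsymbol z$, choose $t$ uniformly from $[p/2,p]$, put $\boldsymbol x:=\boldsymbol z[t]$, and send each pair of $\boldsymbol x$ independently to a uniformly random one of $m$ blocks.

Let $\bar\sigma_{\boldsymbol x}$ be the right side of (6) if all blocks have size at most $a$, and $2Bf(\boldsymbol x)$ otherwise. It can be computed with $m^J+1$ queries. By Lemmas 1(b) and 3, $\sigma(\boldsymbol x)\le\bar\sigma_{\boldsymbol x}$ always holds. The *score* of an exchange is

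$$\delta_{\boldsymbol x}(u,P):=\frac{p\gamma}2w_{\boldsymbol x}(u)-\frac3\gamma\ell_{\boldsymbol x}(P).$$

In Algorithm 1, $\langle\cdot\rangle$ is the average over the samples of the current round. The sample size $\nu$ and the constant $C_1$ are fixed in the proof.

**Algorithm 1** Local Search with Verification

> $\boldsymbol z\leftarrow$ a best feasible assignment of size at most one.
>
> **loop**
>
> &emsp;Let $\boldsymbol s$ be the best assignment $\boldsymbol z$ visited so far, and $M\leftarrow f(\boldsymbol s)$.
>
> &emsp;Draw $\nu$ fresh independent samples of $\boldsymbol z$.
>
> &emsp;**if** some exchange has $\langle\delta_{\boldsymbol x}(u,P)\rangle>M/B$ **then** $\boldsymbol z\leftarrow\boldsymbol z-P+u$.
>
> &emsp;**else if** $\langle\ell_{\boldsymbol x}(\boldsymbol z)\rangle\le3M$ and $\langle\bar\sigma_{\boldsymbol x}\rangle\le(C_1+1)B^{(1-\gamma)/2+1/J}M$ **then** return $\boldsymbol s$.
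>
> **end loop**

**Theorem 2** *Under the matroid constraint or the individual size constraint, Algorithm 1 is zero-error with ratio $\Omega(B^{-(1-\gamma)/2-\varepsilon})$. Its expected running time is polynomial in $n$ and $k$.*

**Proof** *Ratio.* Suppose that the algorithm stops, and let $\boldsymbol o$ be optimal. Every exchange has average score at most $M/B$. Summing over the exchanges of Lemma 2 gives

$$\sum_{u\in\boldsymbol o}\langle w_{\boldsymbol x}(u)\rangle\le\frac2{p\gamma}\Big(M+\frac6\gamma\langle\ell_{\boldsymbol x}(\boldsymbol z)\rangle\Big)\le\frac{38M}{p\gamma^2}.\tag{7}$$

Each sample is feasible and has value at most $M$. Averaging Theorem 1 over the samples gives $\mathrm{OPT}=O(B^{(1-\gamma)/2+4/J})M$. This holds for every outcome of the sampling.

*Expected values of the tests.* Let $F(t):=\mathbb E f(\boldsymbol z[t])$, with $F(t):=F(0)$ for $t<0$. This function is nondecreasing and takes values in $[0,M]$. For one sample,

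$$\mathbb E\,\ell_{\boldsymbol x}(\boldsymbol z)=\frac2p\int_{p/2}^ptF'(t)\,dt\le2M.$$

Deleting $j$ distinct blocks leaves a set distributed as $\boldsymbol z[t(1-j/m)]$. Hence

$$\mathbb E\Lambda\le\frac2p\int_{p/2}^p\big(F(t)-F(t-pJ/m)\big)\,dt\le\frac{2JM}m.$$

Given $t$, the size of a block is binomial with mean at most $pB/m\le a/6$. By the Chernoff bound, it exceeds $a$ with probability at most $2^{-a}$. Therefore

$$\mathbb E\bar\sigma_{\boldsymbol x}\le\frac8\gamma\big(2Ja^{1-\gamma}+L^{1-\gamma+1/J}\big)M+2Bm2^{-a}M\le C_1B^{(1-\gamma)/2+1/J}M$$

for a constant $C_1=C_1(\gamma,J)$.

*Progress.* Let $\Phi(\boldsymbol z)\in[0,\mathrm{OPT}]$ be the expected value of a sample of $\boldsymbol z$. Fix an exchange $(u,P)$ and $v\in P$. Given $t$, the other pair of $P$, if there is one, is absent from $\boldsymbol x$ with probability at least $1/2$, independently of the rest. Thus

$$\mathbb E\sum_{v\in P\cap\boldsymbol x}f(v\mid\boldsymbol x-P)\le2\,\mathbb E\,\ell_{\boldsymbol x}(P).$$

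By (1), it follows that $\Phi(\boldsymbol z)-\Phi(\boldsymbol z-P)\le\frac2\gamma\mathbb E\,\ell_{\boldsymbol x}(P)$. By (3),

$$\Phi(\boldsymbol z-P+u)-\Phi(\boldsymbol z-P)=\mathbb E[t\,f(u\mid\boldsymbol x-P)]\ge\frac p2\,\mathbb E\big[\gamma w_{\boldsymbol x}(u)-2\ell_{\boldsymbol x}(P)\big].$$

So the exchange increases $\Phi$ by at least $\mathbb E\,\delta_{\boldsymbol x}(u,P)$.

*Running time.* If $\mathrm{OPT}=0$, all tested quantities vanish and the first round stops. Assume $\mathrm{OPT}>0$. The initial choice of $\boldsymbol z$ and (1) give $\mathrm{OPT}\le BM/\gamma$. Together with (3), this shows that each tested quantity has absolute value $O(BM)$ on every sample.

Call a round *accurate* if all its $O(nkB^2)$ tested averages are within $M/(2B)$ of their means. Put $H:=\lfloor2B^2/\gamma\rfloor+1$. By Hoeffding's inequality, some $\nu=O(B^4\log(2nkB))$ makes each round accurate with probability at least $1-1/(2H)$, whatever happened before it.

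An accurate round either stops or increases $\Phi$ by at least $M/(2B)\ge\gamma\,\mathrm{OPT}/(2B^2)$. Hence $H$ consecutive accurate rounds include a stop. The expected number of rounds is therefore at most $2H$. ■

With one label, steepness plays no role.

**Theorem 3** *For $k=1$, there is a zero-error algorithm with ratio $\gamma^3/77$ and polynomial expected running time.*

**Proof** Run Algorithm 1 with $p=1/2$ and without the test on $\bar\sigma_{\boldsymbol x}$. The proofs of (7) and of the running time are unchanged. Now $\boldsymbol x\cup\boldsymbol o$ is an assignment, so (1) gives $\mathrm{OPT}\le f(\boldsymbol x)+\frac1\gamma\sum_{u\in\boldsymbol o}w_{\boldsymbol x}(u)$. Averaging and using (7), we obtain $\mathrm{OPT}\le M+76M/\gamma^3$. ■

### 5.2. Deterministic Algorithm

The *greedy algorithm with exchanges* starts from the empty assignment and takes $B$ steps. Each step performs an exchange with $|P|\le1$ that increases $f$ the most, or does nothing if no such exchange increases $f$.

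**Theorem 4** *Under the matroid constraint, the greedy algorithm with exchanges has ratio $\Omega(B^{-(1-\gamma)/(2-\gamma)-\varepsilon})$ for every $k\ge1$ and every $\varepsilon>0$.*

**Proof** Let $M$ be the value of the output and $s:=\lceil B^{1/(2-\gamma)}\rceil\le B$. One of the first $s$ steps gains at most $M/s$. Let $\boldsymbol x$ be the assignment before that step, so that $|\boldsymbol x|\le s$. By Lemma 1, both $\ell_{\boldsymbol x}(\boldsymbol x)$ and $\sigma(\boldsymbol x)$ are at most $2s^{1-\gamma}M$.

Take $\pi$ from Lemma 2 for $\boldsymbol x$ and an optimal $\boldsymbol o$. The choice of the step gives $f(u\mid\boldsymbol x-\pi(u))\le M/s+\ell_{\boldsymbol x}(\pi(u))$. By (3),

$$\sum_{u\in\boldsymbol o}w_{\boldsymbol x}(u)\le\frac1\gamma\Big(\frac{BM}s+2\ell_{\boldsymbol x}(\boldsymbol x)\Big).$$

Both $B/s$ and $s^{1-\gamma}$ are $O(B^{(1-\gamma)/(2-\gamma)})$. Theorem 1 with $J=\lceil3/\varepsilon\rceil$ completes the proof. ■

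## 6. Hardness

In this section, we show that the exponent in Theorem 2 is optimal.

**Theorem 5** *Let $k\ge2$, $\gamma\in(0,1)$, $0<\varepsilon<(1-\gamma)/2$, and $N\ge2$. A zero-error algorithm for the unconstrained problem that makes at most $N$ queries in expectation has ratio*

$$O\Big(\big(\log N/n\big)^{(1-\gamma)/2-\varepsilon}\Big).$$

*The same holds under the individual size constraint with $B_1=\lfloor n/2\rfloor$, $B_2=\lceil n/2\rceil$, and $B_i=0$ for $i>2$. In particular, a constant ratio requires $N=2^{\Omega(n)}$.*

We construct a function $h$ with small values such that its restriction to any small set $Q$ extends to a valid function with a large optimum. The extension must agree with $h$ exactly on $Q$, although $Q$ may contain whole neighborhoods and chains. Section 6.1 builds a function that falls steeply away from $Q$. Section 6.2 uses this fall to hide a reward for labels that disagree with the queries.

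Put $\gamma_1:=\gamma+\varepsilon$ and $\beta:=1/\gamma_1-1$. For an integer $r\ge9$, put $K:=r^\beta$. Given a set $Q$ of assignments with $\emptyset\in Q$, let $\mathcal C$ be the family of intersections of $r$ members of $Q$, with repetition allowed. Then $Q\subseteq\mathcal C$ and $|\mathcal C|\le|Q|^r$.

### 6.1. A Function That Falls Away from the Queries

**Lemma 4** *There are $c=c(\beta)\in(0,1)$ and $S\colon2^\Omega\to\mathbb R_{\ge0}$ such that:*

(i) *$c\le S(u\mid\boldsymbol y)\le K$ for all $u\notin\boldsymbol y$;*

(ii) *$\sum_{u\in T}S(u\mid\boldsymbol y)\ge\gamma_1S(T\mid\boldsymbol y)$ for all disjoint $\boldsymbol y$ and $T$;*

(iii) *$S(\boldsymbol x)=|\boldsymbol x|$ for all $\boldsymbol x\in Q$;*

(iv) *for every $\boldsymbol y$, some $I\in\mathcal C$ satisfies $S(\boldsymbol y)\le|\boldsymbol y|-c\big(K|I-\boldsymbol y|+|\boldsymbol y-I|/r\big)$.*

**Proof** For $q\in[0,1]$, let $\psi(q):=(1-(1-1/r)q)^{-\beta}$. This function is increasing and convex. For some $c'=c'(\beta)>0$, it satisfies

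$$1+\frac{\beta q}2\le\psi(q)\le K,\qquad(1-q)\psi'(q)\le\beta\psi(q),\qquad\psi(q)-1-\frac{\beta q}4\ge c'Kq^r.\tag{8}$$

The first two statements follow from convexity and differentiation. For the third, the first gives

$$\psi(q)-1-\frac{\beta q}4\ge\frac{\psi(q)-1}2\ge\frac{\beta q\,\psi(q)}{4+2\beta}.$$

With $\xi:=r(1-q)$, we have $\psi(q)\ge K(1+\xi)^{-\beta}$ and $q^{r-1}\le\mathrm e^{-\xi/2}$. The third statement follows because $(1+\xi)^{-\beta}\mathrm e^{\xi/2}$ is bounded away from zero on $\xi\ge0$.

Let $\boldsymbol q\in[0,1]^\Omega$ range over the convex hull of the indicator vectors of members of $Q$. Define

$$H_{\boldsymbol y}(\boldsymbol q):=|\Omega|+\frac\beta4\sum_{u\in\Omega}q_u-\sum_{u\notin\boldsymbol y}\psi(q_u),\qquad S(\boldsymbol y):=\frac{\max_{\boldsymbol q}H_{\boldsymbol y}(\boldsymbol q)}{1+\beta/4}.$$

We have $H_{\boldsymbol y+u}(\boldsymbol q)=H_{\boldsymbol y}(\boldsymbol q)+\psi(q_u)$, which gives (i) for any $c\le1/(1+\beta/4)$.

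For (ii), let $\boldsymbol q$ maximize $H_{\boldsymbol y}$ and let $\boldsymbol q'$ maximize $H_{\boldsymbol y\cup T}$. Optimality gives $\nabla H_{\boldsymbol y}(\boldsymbol q)\cdot(\boldsymbol q'-\boldsymbol q)\le0$. Since $H_{\boldsymbol y\cup T}$ is concave,

$$\begin{aligned}H_{\boldsymbol y\cup T}(\boldsymbol q')&\le H_{\boldsymbol y\cup T}(\boldsymbol q)+\nabla H_{\boldsymbol y\cup T}(\boldsymbol q)\cdot(\boldsymbol q'-\boldsymbol q)\\&\le H_{\boldsymbol y}(\boldsymbol q)+\sum_{u\in T}\big(\psi(q_u)+\psi'(q_u)(q'_u-q_u)\big)\\&\le H_{\boldsymbol y}(\boldsymbol q)+(1+\beta)\sum_{u\in T}\psi(q_u).\end{aligned}$$

Also $(1+\beta/4)S(u\mid\boldsymbol y)\ge\psi(q_u)$. As $1+\beta=1/\gamma_1$, we obtain (ii).

Next, observe that

$$\Big(1+\frac\beta4\Big)|\boldsymbol y|-H_{\boldsymbol y}(\boldsymbol q)=\frac\beta4\sum_{u\in\boldsymbol y}(1-q_u)+\sum_{u\notin\boldsymbol y}\Big(\psi(q_u)-1-\frac{\beta q_u}4\Big).\tag{9}$$

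The right side is nonnegative, and it vanishes when $\boldsymbol q$ is the indicator vector of $\boldsymbol y$. This proves (iii). In particular $S(\emptyset)=0$, so $S\ge0$.

For (iv), write the maximizer $\boldsymbol q$ as the mean of a distribution on $Q$, and let $I$ be the intersection of $r$ independent draws. Then

$$\mathbb E|I-\boldsymbol y|=\sum_{u\notin\boldsymbol y}q_u^r,\qquad\mathbb E|\boldsymbol y-I|\le r\sum_{u\in\boldsymbol y}(1-q_u).$$

By (8), the right side of (9) is at least $\mathbb E\big[c'K|I-\boldsymbol y|+\frac\beta{4r}|\boldsymbol y-I|\big]$. Some outcome $I$ is at most this mean. So (iv) holds with $c:=\min\{1,c',\beta/4\}/(1+\beta/4)$. ■

### 6.2. Extending the Answers

**Lemma 5** *There is a constant $C_2$ with the following property. Suppose that $N'\ge2$ and $n\ge C_2K^2r^2\log N'$. Then there is a monotone $k$-submodular function $h$, with $0\le h\le\log_2K+3$, such that for every $Q\ni\emptyset$ with $|Q|\le N'$, some $\gamma$-weakly $k$-submodular function $f$ satisfies*

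$$f=h\ \text{ on }Q,\qquad f(\boldsymbol o)\ge cK/64-2.$$

*Here $\boldsymbol o$ is some assignment that gives label $1$ to $\lfloor n/2\rfloor$ elements and label $2$ to the others.*

**Proof** *Construction.* Fix $\eta\in(0,1/2)$ with $\gamma_1(1-2\eta)/(1+\eta)\ge\gamma$. Put

$$\tau:=\lceil\log_2K\rceil,\qquad W:=\frac c{16r},\qquad\omega:=\frac{2K^2}{\eta n}.$$

For $i=0,\dots,\tau$, put

$$s_i:=\frac{2^in}K,\qquad\rho_i:=\frac{s_i}{2Kr},\qquad\mathcal C_i:=\{I\in\mathcal C:|I|\ge s_i/4\}.$$

Note that $n\le s_\tau\le2n$. Let $d_i(\boldsymbol y):=\min_{I\in\mathcal C_i}|I-\boldsymbol y|$, which is $\infty$ if $\mathcal C_i$ is empty.

Let $\chi(\boldsymbol y,I)$ be the number of elements that are labeled by both $\boldsymbol y$ and $I$, with different labels. It is additive over the pairs of $\boldsymbol y$. Since an assignment gives each element at most one label,

$$\chi(\boldsymbol y,I)\le|I-\boldsymbol y|.\tag{10}$$

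For $0\le i\le\tau$ and $I\in\mathcal C_i$, define the *pieces*

$$G_i(\boldsymbol y):=i+\frac{|\boldsymbol y|}{s_i},\qquad F_{i,I}(\boldsymbol y):=i+\frac{S(\boldsymbol y)+\frac c4K\chi(\boldsymbol y,I)}{s_i}+W.$$

By Lemma 4, every piece satisfies (1) with $\gamma_1$ in place of $\gamma$, and its marginal gains lie in $[c/(2n),\eta\omega]$. We also have

$$G_i(\boldsymbol y)-G_{i-1}(\boldsymbol y)=1-|\boldsymbol y|/s_i.\tag{11}$$

We declare $G_0$ and all $F_{i,I}$ to be *present* at every assignment. For $i\ge1$, we declare $G_i$ present at $\boldsymbol y$ if $d_i(\boldsymbol y)\le\rho_i$. A present piece stays present when pairs are added. Define

$$\tilde h(\boldsymbol y):=-\omega\log\sum_{i=0}^\tau\mathrm e^{-G_i(\boldsymbol y)/\omega},\qquad\tilde f(\boldsymbol y):=-\omega\log\sum_{g\text{ present at }\boldsymbol y}\mathrm e^{-g(\boldsymbol y)/\omega}.$$

Let $h:=\tilde h-\tilde h(\emptyset)$, which does not depend on $Q$. Let $f:=h$ on $Q$, and $f:=\tilde f-\tilde h(\emptyset)$ elsewhere.

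*Parameters.* The number of pieces is at most $D:=2(\tau+1)(N')^r$, and $\log(K^2D)=O(r\log N')$. On the other hand,

$$\frac W\omega=\frac{c\eta n}{32K^2r}\ge\frac{c\eta C_2}{32}\,r\log N'.$$

For large $C_2$, we therefore have $D\mathrm e^{-W/\omega}\le\eta^2c/(12K^2)$. With $\zeta:=\omega D\mathrm e^{-W/\omega}$, this gives

$$3\zeta\le\frac{\eta c}{2n},\qquad\omega\log D\le W\le\frac12.\tag{12}$$

For large $C_2$ we also have $\rho_i\ge\rho_0=n/(2K^2r)\ge2$.

The function $\tilde h$ is an increasing concave function of $|\boldsymbol y|$, so $h$ is monotone and $k$-submodular. Moreover, $\tilde h\le G_\tau\le\tau+1$ and $-1\le\tilde h(\emptyset)\le0$. Hence $0\le h\le\log_2K+3$.

*Step 1: $|\tilde f-\tilde h|\le\zeta$ on $Q$.* Let $\boldsymbol x\in Q$. By Lemma 4(iii), $F_{i,I}(\boldsymbol x)\ge G_i(\boldsymbol x)+W$. If $G_i$ is absent at $\boldsymbol x$, then $\boldsymbol x\notin\mathcal C_i$. In that case $|\boldsymbol x|<s_i/4$, and (11) gives $G_i(\boldsymbol x)\ge G_{i-1}(\boldsymbol x)+W$.

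So the smallest $G_i(\boldsymbol x)$ occurs in both sums, and every piece occurring in only one sum exceeds it by at least $W$. Each sum is therefore between $1$ and $1+D\mathrm e^{-W/\omega}$ times their common part, which proves the claim.

*Step 2: a piece is negligible when it becomes present.* Suppose that $G_i$ is absent at $\boldsymbol y$ and present at $\boldsymbol y':=\boldsymbol y+u$. We claim that some piece $F_{j,I}$ satisfies

$$F_{j,I}(\boldsymbol y')\le G_i(\boldsymbol y')-W.\tag{13}$$

Choose $I\in\mathcal C_i$ with $|I-\boldsymbol y'|\le\rho_i$. By (10), $\frac c4K\chi(\boldsymbol y',I)\le cs_i/(8r)$.

If $|\boldsymbol y'|\le s_i/2$, we use $I\in\mathcal C_{i-1}$, $S(\boldsymbol y')\le|\boldsymbol y'|$, and (11) to get

$$F_{i-1,I}(\boldsymbol y')\le G_i(\boldsymbol y')-\frac12+\frac c{4r}+W\le G_i(\boldsymbol y')-W.$$

If $|\boldsymbol y'|>s_i/2$, take the set $I'$ given by Lemma 4(iv) for $\boldsymbol y'$. When $I'\notin\mathcal C_i$, we have $|\boldsymbol y'-I'|\ge s_i/4$. When $I'\in\mathcal C_i$, we have $|I'-\boldsymbol y'|\ge d_i(\boldsymbol y)-1\ge\rho_i/2$. In both cases $S(\boldsymbol y')\le|\boldsymbol y'|-cs_i/(4r)$. Hence

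$$F_{i,I}(\boldsymbol y')\le G_i(\boldsymbol y')-\frac c{8r}+W=G_i(\boldsymbol y')-W.$$

*Step 3: $f$ is $\gamma$-weakly $k$-submodular.* Fix $\boldsymbol y$ and a nonempty assignment $T$ with support disjoint from that of $\boldsymbol y$. Draw a piece $g$ present at $\boldsymbol y$ with probability proportional to $\mathrm e^{-g(\boldsymbol y)/\omega}$. For $u\in T$, put $m_u:=\mathbb E\,g(u\mid\boldsymbol y)$. By (12), $3\zeta\le\eta m_u$.

Newly present pieces can only lower $\tilde f$. So Jensen's inequality gives

$$\tilde f(T\mid\boldsymbol y)\le-\omega\log\mathbb E\,\mathrm e^{-g(T\mid\boldsymbol y)/\omega}\le\mathbb E\,g(T\mid\boldsymbol y)\le\frac1{\gamma_1}\sum_{u\in T}m_u.$$

By (13), the pieces that become present at $\boldsymbol y+u$ lower $\tilde f(\boldsymbol y+u)$ by at most $\zeta$. Since $0\le g(u\mid\boldsymbol y)/\omega\le\eta$,

$$\tilde f(u\mid\boldsymbol y)+\zeta\ge-\omega\log\mathbb E\,\mathrm e^{-g(u\mid\boldsymbol y)/\omega}\ge\omega\,\mathbb E\big[1-\mathrm e^{-g(u\mid\boldsymbol y)/\omega}\big]\ge(1-\eta)m_u.$$

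By Step 1, passing from $\tilde f$ to $f$ changes each difference of two values by at most $2\zeta$. Therefore

$$f(u\mid\boldsymbol y)\ge(1-2\eta)m_u>0,\qquad f(T\mid\boldsymbol y)\le\frac{1+\eta}{\gamma_1}\sum_{u\in T}m_u.$$

Thus $f$ is monotone and satisfies (1). It is nonnegative because $f(\emptyset)=0$.

*Step 4: $f$ has a large value.* Let $\boldsymbol o$ label every element independently and uniformly from $\{1,2\}$. For $I\in\mathcal C_0$, Hoeffding's inequality gives

$$\Pr\big[\chi(\boldsymbol o,I)<|I|/4\big]\le\mathrm e^{-|I|/8}\le\mathrm e^{-n/(32K)}.$$

For large $C_2$, the sum over $I\in\mathcal C_0$ is at most $\mathrm e^{-n/(64K)}\le\mathrm e^{-\sqrt n/64}<1/(n+1)$. With probability at least $1/(n+1)$, exactly $\lfloor n/2\rfloor$ labels equal $1$. So we can fix such an $\boldsymbol o$ with $\chi(\boldsymbol o,I)\ge|I|/4$ for all $I\in\mathcal C_0$.

By (10), $d_i(\boldsymbol o)\ge s_i/16>\rho_i$, so no $G_i$ with $i\ge1$ is present at $\boldsymbol o$. The other pieces satisfy $G_0(\boldsymbol o)=K$ and $F_{i,I}(\boldsymbol o)\ge cK/64$. Hence $f(\boldsymbol o)\ge cK/64-\omega\log D-\zeta\ge cK/64-2$. ■

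**Proof of Theorem 5** Put $N':=2N+2$ and $r:=\lfloor(n/(C_2\log N'))^{\gamma_1/2}\rfloor$. If $r<9$ or $cr^\beta<256$, then $n/\log N$ is bounded and the theorem is trivial. Otherwise Lemma 5 applies, because $K^2r^2=r^{2/\gamma_1}$. Moreover,

$$K=\Theta\big((n/\log N)^{(1-\gamma_1)/2}\big).$$

Run the algorithm on $h$. With probability at least $1/2$, it stops after at most $2N$ queries. Hence some particular sequence of at most $2N$ queries, followed by a particular output $\boldsymbol s$, has positive probability. Let $Q$ consist of these queries, $\boldsymbol s$, and $\emptyset$, and take $f$ and $\boldsymbol o$ from Lemma 5.

Since $f=h$ on $Q$, the same run has positive probability on input $f$. The assignment $\boldsymbol o$ is feasible in both problems. So the ratio of the algorithm is at most

$$\frac{f(\boldsymbol s)}{f(\boldsymbol o)}\le\frac{\log_2K+3}{cK/64-2}=O\Big(\frac{\log K}K\Big).$$

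As $(1-\gamma_1)/2=(1-\gamma)/2-\varepsilon/2$, the theorem follows. ■

## 7. Concluding Remarks

We determined how well a monotone $\gamma$-weakly $k$-submodular function can be maximized with certainty. For $k\ge2$, the optimal exponent is $(1-\gamma)/2$ under both the matroid constraint and the individual size constraint. For $k=1$, a constant ratio is possible.

Theorem 5 also bounds the randomness needed for a guarantee in expectation. One can try every random seed and keep the best output. Hence, for $k\ge2$ and $\gamma<1$, an algorithm with polynomially many queries and a constant expected ratio must use $\Omega(n)$ random bits.

We have not determined the exponent for deterministic algorithms. For $k\ge2$ and the matroid constraint, Theorems 4 and 5 place it between $(1-\gamma)/2$ and $(1-\gamma)/(2-\gamma)$.
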